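\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sparse Regression Codes with Deterministic Dictionaries\\ Achieve Capacity without Power Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinha and Kannu built sparse regression codes (SPARC) from mutually unbiased bases (MUB) and Gold codes, with equal power on all selected columns. Their recovery guarantee covers sparsity $O(\sqrt N)$ at block length $N$, where the rate tends to zero. We prove that these codes achieve the capacity $C$ of the Gaussian channel at every signal-to-noise ratio $P$, provided the order of the PSK constellation tends to infinity, however slowly. At every rate below $C$, the optimal decoder misses a vanishing fraction of the selected columns. The same holds for every tight frame with polynomial redundancy and polynomially small coherence, with or without sub-blocks. For MUB and Gold dictionaries with QPSK and almost any choice of phase offsets, we show that the block error threshold of maximum likelihood decoding is exactly $\min\{C,P/8\}$ nats per real channel use. This equals capacity for $P\geq 9.35$, with no outer code. The proof replaces the usual average over random dictionaries by an integration by parts in the phases of the message.
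\end{abstract}

\section{Introduction}

Shannon proved that random codes achieve the capacity of the additive white Gaussian noise (AWGN) channel \cite{shannon}. Sparse regression codes confine the randomness to a dictionary matrix with $N$ rows and $L$ columns. A codeword is a combination of $K$ columns, and the message selects them.

Joseph and Barron \cite{jb12} showed that SPARC with equal powers achieves capacity under least squares decoding when the dictionary has independent Gaussian entries. Bernoulli entries were treated in \cite{tkt}. For Gaussian designs, Reeves, Xu and Zadik \cite{rxz} proved that support recovery passes from all to nothing at capacity, when the signal-to-noise ratio (SNR) is large and $K\le L^{1/2-\delta}$. Efficient decoders reach capacity once the code is changed by power allocation or spatial coupling \cite{jb14,rgv,hv}, and this theory extends to rotationally invariant random matrices \cite{xu,yan}. These proofs all average over the dictionary.

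Sinha and Kannu \cite{sk} proposed deterministic dictionaries with $L\approx N^2$, built from MUB and Gold codes. Their generalized SPARC uses equal powers and PSK symbols, with or without sub-blocks, and performs well in simulations at short block lengths. They proved noiseless recovery for $K=O(\sqrt N)$. A positive asymptotic rate, however, requires $K=\Theta(N/\ln N)$.

Average case results for incoherent dictionaries reach that order of sparsity with a small constant \cite{tropp08,cp09}. Sharp thresholds for deterministic or nearly deterministic matrices are known for convex estimators when $L/N$ is bounded \cite{dsl,chen}. Neither kind of result determines the rate that an optimal decoder supports. The union bound of \cite{jb12} is not available either, since coherence does not control the distance between codewords that differ in many columns. To our knowledge, no deterministic dictionary was known to achieve capacity with equal powers. Our contributions are as follows.

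We show that every incoherent tight frame of polynomial redundancy carries the same asymptotic mutual information as a Gaussian dictionary, when the PSK order tends to infinity (Theorem~\ref{thm:mi}).

We deduce that these codes achieve capacity at every SNR, in the sense that the fraction of wrongly decoded columns vanishes. With continuous phases we also prove that almost no column can be found above capacity (Theorem~\ref{thm:main}).

We find the exact threshold for the block error rate (BLER) of MUB and Gold codes with offset QPSK, for almost all offsets (Theorem~\ref{thm:bler}). Phase offsets were introduced in \cite{sk} to help a greedy decoder. Here they supply the rotational symmetry that the proof needs.

The main idea is to separate the selected columns into those that the output nearly identifies and those that it does not. The first kind carries its full entropy. We show that the second kind carries as much information as a Gaussian input with the same covariance. The difficulty is that the separation depends on the phases. Lemma~\ref{lem:stein} shows that one can still integrate by parts in them.

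Deducing capacity from symmetry and an information identity is in the spirit of \cite{kudekar}, and the link between Stein identities and entropy is developed in \cite{lnp}. We also use pinning \cite{montanari}, sup-convolution \cite{ll}, Maurey's sampling method \cite{pisier}, Wasserstein continuity of entropy \cite{pw}, and a splitting argument related to data fission \cite{fission}.

Section~\ref{sec:enc} describes the codes. Section~\ref{sec:mi} computes their mutual information, and Section~\ref{sec:dec} gives the decoding guarantees. Section~\ref{sec:mu} treats multi-user channels, and Section~\ref{sec:con} concludes. Four auxiliary lemmas are proved in the Appendix.

\section{Encoding Procedure and Dictionary Matrices}\label{sec:enc}

We identify $\mathbb C^N$ with $\mathbb R^n$, $n=2N$, and write $\ip ab=\operatorname{Re}a^*b$. Transposes, gradients and covariances refer to $\mathbb R^n$, and $\ip DG=\tr D^TG$ for real matrices. Entropy $\Ent$, differential entropy $h$ and mutual information $I$ are in nats. All limits are as $N\to\infty$.

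\subsection{Encoding}

Let $A\in\mathbb C^{N\times L}$ have unit norm columns $a_1,\dots,a_L$, and put $B=L/K$. The codeword and the channel output are
\begin{equation}\label{eq:cw}
s=\sum_{k=1}^K s_k,\qquad s_k=\sqrt\kappa\,e^{i\theta_k}a_{\alpha_k},\qquad y=s+z .
\end{equation}
Here $z$ is standard Gaussian in $\mathbb R^n$ and $\kappa=nP/K$. The SNR $P>0$ is fixed, and $C=\frac12\ln(1+P)$. The symbols $e^{i\theta_k}$ are uniform on the $M$-PSK constellation, $M\geq3$, and are independent of each other and of the columns. We allow $M=\infty$, meaning the whole circle.

We use both encoders of \cite{sk}. In \emph{sub-block structure encoding} (SSE), $A=[A_1\cdots A_K]$, and $\alpha_k$ is chosen independently and uniformly from the $L_k$ columns of $A_k$. In \emph{sub-block free encoding} (SFE), the support $\{\alpha_1,\dots,\alpha_K\}$ is a uniform $K$-subset of the columns. We assume that $K\le N$ and
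\[
(K\ln B)/n\to R\in(0,\infty).
\]
For both schemes, $R$ is the rate carried by the support.

\subsection{Dictionary Matrices}

Let $\mu=\max_{j\ne l}|a_j^*a_l|$. We assume the following throughout.
\begin{itemize}
\item[(A1)] For a constant $\gamma>0$, we have $N^{1+\gamma}\le L\le N^{1/\gamma}$ and $\mu\le N^{-\gamma}$.
\item[(A2)] For SFE, $AA^*\preceq(1+o(1))\frac LN\Id$. For SSE, $B/2\le L_k\le 2B$ and $\sum_k A_kA_k^*/L_k\preceq(1+o(1))\frac KN\Id$.
\end{itemize}
Every tight frame satisfies (A2) for SFE, and for SSE with any partition into sub-blocks of size $(1+o(1))B$.

The MUB dictionary of \cite{sk} is tight, with $L=N^2$ and $\mu=N^{-1/2}$. When $N$ is a power of two, the unequal partition of \cite{sk} also satisfies (A2), because each sub-block is a union of complete bases. The Gold dictionary has $L\sim N^2$ and $\mu=O(N^{-1/2})$. It differs in one column from a tight frame, namely the $\pm N^{-1/2}$ image of a binary linear code whose coordinates are uniform and pairwise independent. It therefore satisfies (A2) for SFE and for nearly equal sub-blocks.

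\subsection{Product Ensembles}

Our assumptions imply
\begin{equation}\label{eq:orders}
K=\Theta(N/\ln N),\qquad \kappa=\Theta(\ln N),\qquad B=\Theta(L/K),\qquad \|A\|^2\le(2+o(1))L/N .
\end{equation}
The proofs add and delete terms of \eqref{eq:cw} while keeping $B$ and $\kappa$ fixed. We therefore define a \emph{product ensemble} to be a vector $s$ of the form \eqref{eq:cw} with independent $\alpha_k$, for which (A1) and \eqref{eq:orders} hold and
\begin{equation}\label{eq:ens}
\sum_k\Prb(\alpha_k=j)\le 3/B\quad\text{for all }j,\qquad \operatorname{Cov}(s)\preceq P'\Id
\end{equation}
for a constant $P'$. SSE is a product ensemble for any $P'>P$. So is SFE, conditionally on a hidden variable: partition the columns uniformly at random into $K$ nearly equal sub-blocks, and select one column from each. Our estimates hold for every sequence of ensembles, and so are uniform over this partition.

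Write $A_\alpha=[a_{\alpha_1}\cdots a_{\alpha_K}]$. The following is a variant of the bounds in \cite{tropp08}.

\begin{lemma}\label{lem:typ}
In a product ensemble there is a constant $c_0$ such that the event
\[
\mc G=\Big\{\|A_\alpha\|^2\le c_0,\quad \max_j\sum_{k:\alpha_k\ne j}|a_j^*a_{\alpha_k}|^2\le \frac{c_0}{\ln N}\Big\}
\]
has probability $1-O(N^{-10})$.
\end{lemma}

On $\mc G$, no column is used more than $c_0$ times. The complement of $\mc G$ contributes negligibly to the expectations below.

\section{Mutual Information}\label{sec:mi}

Fix a product ensemble. Until Theorem~\ref{thm:mi}, we take $M=\infty$.

\subsection{Gaussian Smoothing}

Let $y_v=s+\sqrt v z$ have density $p_v$. Define the score and the Fisher information by
\[
\rho_v=-\nabla\ln p_v(y_v)=\E[z\mid y_v]/\sqrt v,\qquad J(v)=\E\|\rho_v\|^2 .
\]
We use the following standard facts. The function $J$ is nonincreasing, $J(v)\le n/v$, and $\frac{d}{dv}h(y_v)=J(v)/2$. Also $-\nabla^2\ln p_v\preceq \Id/v$, and $\E[F(y_v)\rho_v^T]=\E\nabla F(y_v)$ for Lipschitz vector fields $F$.

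The score may have large derivatives. The next lemma approximates it by a regular field wherever $J$ varies slowly.

\begin{lemma}\label{lem:score}
Let $0<w\le v/2$. There is a smooth function $\Psi$, invariant under $y\mapsto e^{i\theta}y$, with
\[
\E\|\nabla\Psi(y_v)-\rho_v\|^2\le 4\big(J(v)-J(v+2w)\big)+(2w/v^2+18w^2)n .
\]
Its Hessian $H$ satisfies $\|H(y)\|\le\Lambda$ and $\|H(y)-H(y')\|_F\le\Lambda\|y-y'\|$, where $\Lambda$ depends only on $w$.
\end{lemma}

We also need a standard gradient estimate and a form of reverse hypercontractivity.

\begin{lemma}\label{lem:heat}
Let $f:\mathbb R^n\to(0,1]$ and $f_t(x)=\E f(x+\sqrt t z)$. Then $\sqrt{\ln(1/f_t)}$ is $(2t)^{-1/2}$-Lipschitz. For $0<w<v$ and every $x$,
\[
\E\ln\frac1{f_w(x+\sqrt{v-w}\,z)}\le\frac{4v}{w}\Big(1+\ln\frac1{f_v(x)}\Big).
\]
\end{lemma}

\subsection{Light Columns}

Fix $v,w,\delta>0$ and the function $\Psi$ of Lemma~\ref{lem:score}. In this subsection and the next, $y$ denotes $y_v$. Put
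\[
\pi_j=\sum_k\Prb(\alpha_k=j\mid y),\qquad \bar H=\E H(y),\qquad G=H(y)-\bar H,\qquad \tau=(\ln N)^{-2}.
\]
Let $\mc B_j=\{a_j,ia_j\}$ and $\mc B=\bigcup_j\mc B_j$. Given $y$, call column $j$ \emph{light} if $\pi_j\le N^{-\delta}$. Call it \emph{irregular} if $|\ip{b'}{Gb}|>\tau$ for some $b\in\mc B_j$ and $b'\in\mc B$.

\begin{lemma}\label{lem:light}
The expected number of $k$ for which $\alpha_k$ is both light and irregular is $o(K)$.
\end{lemma}

\begin{proof}
Let $\mc D$ be the set of matrices $D=\sum_{e\in\mc B}\lambda_e\,\sigma(e)e^T$, where $\sigma(e)\in\pm\mc B$ and
\[
0\le\lambda_e\le N^{-\delta},\qquad \sum_e\lambda_e\le K,\qquad \Big\|\sum_e\lambda_eee^T\Big\|\le c_0+1,\qquad \max_{b\in\mc B}\sum_{e:\sigma(e)=\pm b}\lambda_e\le1 .
\]
Each such matrix has $\|D\|_F^2\le(c_0+1)K$.

For every light irregular $j$, pick $e\in\mc B_j$ and $\sigma(e)$ with $\ip{\sigma(e)}{Ge}>\tau$, and set $\lambda_e=\pi_j$. Set the other weights to zero. The resulting matrix lies in $\mc D$ with probability $1-o(1)$. Indeed, $\|\sum_e\lambda_eee^T\|\le\E[\|A_\alpha\|^2\mid y]$, so Lemma~\ref{lem:typ} gives the third condition. If $m$ vectors $e$ satisfy $|\ip e{Gb}|>\tau$, then $m\tau^2\le4\Lambda^2(1+m\mu)$. This is impossible for $m=\lceil9\Lambda^2/\tau^2\rceil$, which gives the fourth condition.

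For this matrix, $\ip GD$ is at least $\tau$ times the total posterior weight of the light irregular columns. It therefore suffices to show that, with probability $1-o(1)$,
\begin{equation}\label{eq:sup}
\sup_{D\in\mc D}\ip GD\le\tau^2K .
\end{equation}

\emph{A net for $\mc D$.} Given $D$, sample each $e$ independently with probability $N^{-\gamma/2}\lambda_e$. For $b,b'\in\mc B$, estimate $\ip{b'}{Db}$ by
\[
N^{\gamma/2}\sum_{e\text{ sampled},\ e\ne b}\ip{b'}{\sigma(e)}\ip eb .
\]
The bias is at most $N^{-\delta}$, and each term is at most $N^{-\gamma/2}$ in absolute value. Separating the cases $\sigma(e)=\pm b'$ and $\sigma(e)\neq\pm b'$ bounds the variance by $N^{\gamma/2}\mu^2(c_0+2)$. By the inequalities of Bernstein and Markov, some sample of at most $4KN^{-\gamma/2}$ pairs $(e,\sigma(e))$ has error $O(N^{-\delta}+N^{-\gamma/2}\ln N)$ for all $b,b'$.

There are $\exp(O(N^{1-\gamma/2}))$ possible samples. If $D$ and $D_0$ share one, then
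\[
\|D-D_0\|_F^2\le2K\max_{b,b'\in\mc B}|\ip{b'}{(D-D_0)b}|\le N^{1-c}
\]
for a constant $c>0$. Since $\|G\|_F\le2\Lambda\sqrt n$, this gives $|\ip G{D-D_0}|=o(\tau^2K)$.

\emph{Concentration.} Let $F$ be $1$-Lipschitz, and let $\bar F=\E_zF(s+\sqrt vz)$. If two outcomes of $(s_1,\dots,s_K)$ in $\mc G$ differ in $d$ positions, their values of $\bar F$ differ by at most $2\sqrt{c_0\kappa d}$. For a product measure on $K$ coordinates, the points at Hamming distance at least $d$ from a set $\mc A$ have probability at most $e^{-d^2/K}/\Prb(\mc A)$ \cite{talagrand}. Apply this to the parts of $\mc G$ on either side of a median $m_F$ of $\bar F$:
\[
\Prb(|\bar F-m_F|\ge t,\ \mc G)\le6\exp\big(-t^4/(16c_0^2\kappa^2K)\big).
\]
In particular, $|\E\bar F-m_F|\le N^{1/4+o(1)}$. Combining this with Gaussian concentration in $z$, we get for $t=N^{1/2-o(1)}$
\[
\Prb(F(y)-\E F(y)\ge t,\ \mc G)\le\exp(-N^{1-o(1)}).
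\]
The function $y\mapsto\ip{H(y)}{D_0}$ is $O(\sqrt K)$-Lipschitz. Hence $\Prb(\ip G{D_0}\ge\tau^2K/2,\ \mc G)\le\exp(-N^{1-o(1)})$. A union bound over one $D_0$ per sample proves \eqref{eq:sup}.
\end{proof}

\subsection{A Weighted Stein Identity}

Write $\partial_l=\partial/\partial\theta_l$. Integration by parts on the circle gives $\E\ip{s_k}{\nabla\Psi(y)}=\E\ip{is_k}{H(y)is_k}$. We need this identity with weights that depend on all the phases.

\begin{lemma}\label{lem:stein}
Let $\phi_k\in[0,1]$ be functions of $(\alpha,\theta)$ that are Lipschitz in $\theta$. Suppose that
\begin{itemize}
\item[(i)] $\sum_{k\ne l}I(\alpha_k;\alpha_l\mid y)=O(K\ln^2N)$;
\item[(ii)] $\sum_{k,l}\E(\partial_l\phi_k)^2=O(K)$;
\item[(iii)] the expected number of $k$ with $\phi_k>0$ and $\alpha_k$ not light is $o(K)$.
\end{itemize}
Let $Q=\sum_k\E[\phi_k^2(is_k)(is_k)^T]$. Then
\[
\sum_k\E\big[\phi_k^2\ip{s_k}{\nabla\Psi(y)}\big]=\ip Q{\bar H}+o(n).
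\]
\end{lemma}

\begin{proof}
Put $u_k=is_k/\sqrt\kappa$. Call $k$ \emph{good} if $\alpha_k$ is light and not irregular. By (iii) and Lemma~\ref{lem:light}, in expectation all but $o(K)$ indices with $\phi_k>0$ are good.

\emph{Off-diagonal terms.} We first show that
\begin{equation}\label{eq:off}
\Xi:=\sum_{k\ne l}\E\big[\phi_k^2\ip{u_l}{H(y)u_k}^2\big]=o(K).
\end{equation}
By independence and \eqref{eq:ens}, $\sum_{k\ne l}\E\ip{u_l}{\bar Hu_k}^2\le K\Lambda^2P'/\kappa=o(K)$. So we may replace $H(y)$ by $G$. Each $k$ then contributes at most $4\Lambda^2\|A_\alpha\|^2$, so we may keep only the good $k$.

Let $g(j,j')=\sum_{b\in\mc B_j,\,b'\in\mc B_{j'}}\ip{b'}{Gb}^2$. For good $k$ we have $\ip{u_l}{Gu_k}^2\le g(\alpha_k,\alpha_l)\le4\tau^2$. Given $y$, let $p$ be the joint law of $(\alpha_k,\alpha_l)$ and $q$ the product of its marginals. Pointwise, $p\le2q+2(\sqrt p-\sqrt q)^2$. Moreover $\sum(\sqrt p-\sqrt q)^2$ is at most the relative entropy of $p$ from $q$. The good indices therefore contribute at most
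\[
2\,\E\tr(\Pi_0G\Pi G)+8\tau^2\sum_{k\ne l}I(\alpha_k;\alpha_l\mid y),
\]
where $\Pi=\sum_j\pi_j\sum_{b\in\mc B_j}bb^T$, and $\Pi_0$ is the same sum over light $j$. The second term is $o(K)$ by (i). Lemma~\ref{lem:typ} and Jensen's inequality give $\E\|\Pi\|_F^2\le2K\,\E\|\Pi\|=O(K)$ and
\[
\E\|\Pi_0\|_F^2\le2KN^{-\delta}+2K\,\E\max_j\sum_{j'\ne j}\pi_{j'}|a_j^*a_{j'}|^2=O(K/\ln N).
\]
Since $\tr(\Pi_0G\Pi G)\le4\Lambda^2\|\Pi_0\|_F\|\Pi\|_F$, this proves \eqref{eq:off}.

\emph{Rotating all the phases.} Let $\bar\Psi=\E_z\Psi(s+\sqrt vz)$. Then
\[
\partial_k^2\bar\Psi=\E_z\big[\kappa\ip{u_k}{H(y)u_k}-\ip{s_k}{\nabla\Psi(y)}\big],\qquad
\partial_l\partial_k\bar\Psi=\kappa\,\E_z\ip{u_l}{H(y)u_k}\quad(l\ne k).
\]
A common rotation of the phases does not change $\bar\Psi$. Consequently,
\begin{equation}\label{eq:rot}
\partial_k^2\bar\Psi=-\sum_{l\ne k}\partial_l\partial_k\bar\Psi .
\end{equation}
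For Lipschitz functions $\phi\ge0$ and $\psi$ on the circle, under the uniform law,
\[
|\E\phi^2\psi'|=|\E(\phi^2-\min\phi^2)\psi'|\le2(\max\phi-\min\phi)\,\E|\phi\psi'|\le2\pi\,\E|\phi'|\,\E|\phi\psi'| .
\]
Apply this in the variable $\theta_l$, with $\phi=\phi_k$ and $\psi=\partial_k\bar\Psi$. By \eqref{eq:rot}, the Cauchy--Schwarz inequality, (ii) and \eqref{eq:off},
\[
\Big|\sum_k\E\phi_k^2\partial_k^2\bar\Psi\Big|\le2\pi\kappa\Big(\Xi\sum_{k,l}\E(\partial_l\phi_k)^2\Big)^{1/2}=o(\kappa K)=o(n).
\]
Finally, $|\ip{u_k}{Gu_k}|$ is at most $2\tau$ for good $k$, and at most $2\Lambda$ always. Hence $\kappa\sum_k\E\phi_k^2\ip{u_k}{H(y)u_k}=\ip Q{\bar H}+o(n)$.
\end{proof}

\subsection{The Information Inequality}

\begin{proposition}\label{prop:key}
Fix $0<v_0<v_1$ and $\epsilon>0$. For all large $N$ there is $\nu\in[0,K]$ such that
\begin{equation}\label{eq:key}
I(s;y_{v_0})\ge\nu\ln B+(K-\nu)\frac{\kappa}{2P'}\ln\Big(1+\frac{P'}{v_1}\Big)-\epsilon n .
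\end{equation}
Moreover, any set of $K$ columns computed from $y_{v_1}$ contains, in expectation, at most $\nu+\epsilon K$ of the $\alpha_k$.
\end{proposition}

\begin{proof}
Divide $[v_0,v_1]$ into $r$ intervals of length $4w$, where $r$ is a large constant, and put $\delta=w^3$. Implied constants in terms of the form $O(w^an)$ do not depend on $w$. Other error terms may depend on it.

\emph{Step 1: Pinning.} For $T\subset\{1,\dots,K\}$, let $s_T=\sum_{k\in T}s_k$. Sum $\Ent(\alpha_k\mid s_T+\sqrt vz)$ over the $r$ midpoints $v$, and let $e_m$ be the average of this sum over $|T|=m$ and $k\in T$. Then $0\le e_m\le r\ln L$. The increment $e_m-e_{m-1}$ is the corresponding average of $I(\alpha_k;s_l\mid s_T+\sqrt vz)$ over distinct $k,l\in T$.

Some $m\ge K-K/\ln N$ has increment $O(K^{-1}\ln^2N)$. For some $T$ of that size, $s_T$ satisfies condition (i) of Lemma~\ref{lem:stein} at every midpoint. Deleting the other terms lowers the mutual information and helps any decoder of the remaining columns. It changes the claimed bounds by $o(n)$ and $o(K)$. We may therefore replace $s$ by $s_T$.

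Since $J$ is monotone and at most $n/v_0$, we can fix a midpoint $v$ with
\begin{equation}\label{eq:flat}
J(v-2w)-J(v+2w)=O(wn).
\end{equation}
Write $\rho=\rho_v$. Lemma~\ref{lem:score} gives $\Psi$ with $\E\|\nabla\Psi(y_v)-\rho\|^2=O(wn)$.

\emph{Step 2: The weights.} For each column $j$ that can occur, regard $f^j=\min\{1,\pi_j\}$ as a function of $y_v$, and define $f^j_t$ as in Lemma~\ref{lem:heat}. Set
\[
\phi_k=\min\Bigg\{1,\bigg(\sqrt{\frac{\ln(1/f_v^{\alpha_k}(s))}{\delta\ln N}}-2\bigg)_+\Bigg\},\qquad V=\{k:\phi_k<1\},\qquad\nu=\E|V| .
\]
Lemma~\ref{lem:heat} gives $\sum_l(\partial_l\phi_k)^2\le\kappa\|A_\alpha\|^2/(2v\delta\ln N)$, so (ii) holds. If $\phi_k>0$, then $f_v^{\alpha_k}(s)\le N^{-4\delta}$. By Markov's inequality in $z$, column $\alpha_k$ is then light with probability at least $1-N^{-3\delta}$. So (iii) holds, and Lemma~\ref{lem:stein} applies.

Any $K$ light columns have total posterior weight at most $KN^{-\delta}$. The expected number of $\alpha_k$ that are not light is at most $\nu+o(K)$. As $y_{v_1}$ is a degraded version of $y_v$, this proves the last assertion of the proposition.

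\emph{Step 3: The columns in $V$.} For $k\in V$, round $(1-\phi_k^2)e^{i\theta_k}$ to a point $\beta_k$ of a grid with spacing $1/\ln N$ and $q=O(\ln^2N)$ points. Let $U$ be the multiset $\{(\alpha_k,\beta_k):k\in V\}$. It is independent of $z$. By \eqref{eq:ens}, a given multiset of size $m$ has probability at most $(3/B)^m$. Hence
\begin{equation}\label{eq:HU}
\Ent(U)\ge\nu\ln(B/3).
\end{equation}

Given $y_{v-w}$, consider the law on multisets under which the pairs $(j,\beta)$ have independent geometric multiplicities with ratios $f^j_w(y_{v-w})/(2q)$. The ratios are at most $1/2$ and sum to at most $K/2$. Entropy is bounded by cross-entropy, so
\begin{equation}\label{eq:HUy}
\Ent(U\mid y_{v-w})\le K+\E\sum_{k\in V}\ln\frac{2q}{f_w^{\alpha_k}(y_{v-w})}\le\frac{36v\delta}{w}K\ln N+o(n)=O(w^2n).
\end{equation}
The second inequality uses Lemma~\ref{lem:heat} and the bound $f_v^{\alpha_k}(s)\ge N^{-9\delta}$ for $k\in V$.

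Let $J(t\mid U)$ be the average Fisher information of $y_t$ given $U$. Then
\[
\frac12\int_{v-2w}^{v-w}\big(J(t\mid U)-J(t)\big)\,dt=I(U;y_{v-2w})-I(U;y_{v-w})\le\Ent(U\mid y_{v-w}).
\]
The integrand is at least $J(v\mid U)-J(v-2w)$. By \eqref{eq:flat} and \eqref{eq:HUy}, the conditional score $\rho_U=\E[z\mid y_v,U]/\sqrt v$ satisfies
\begin{equation}\label{eq:rhoU}
\E\|\rho_U-\rho\|^2=J(v\mid U)-J(v)=O(wn).
\end{equation}

\emph{Step 4: The remaining columns.} Let $s^\circ=\sum_k\phi_k^2s_k$ and $\hat s=\sqrt\kappa\sum_{k\in V}\beta_ka_{\alpha_k}$. By Lemma~\ref{lem:typ}, both have mean square norm $O(n)$, and $\E\|s-s^\circ-\hat s\|^2=o(n)$. Since $\hat s$ is a function of $U$, we have $\E\ip{\hat s}{\rho_U}=0$. Thus $\E\ip{s-s^\circ}\rho=O(\sqrt w\,n)$ by \eqref{eq:rhoU}. Lemma~\ref{lem:stein} now gives
\[
n=\E\ip{y_v}\rho=vJ(v)+\E\ip s\rho=vJ(v)+\ip Q{\bar H}+O(\sqrt w\,n).
\]
Here $0\preceq Q\preceq P'\Id$ and $\bar H=\E[\nabla\Psi(y_v)\rho^T]$. Both $\nabla\Psi(y_v)$ and $\rho$ are within $O(wn)$ of $\rho_U$ in mean square. With $\Gamma=v\Id+Q$, we obtain
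\[
\E\ip{\rho_U}{\Gamma\rho_U}=n+O(\sqrt w\,n).
\]
The Gaussian logarithmic Sobolev inequality \cite{gross} states that $h(X)\ge\frac n2\ln(2\pi e)-\frac12(J_X-n)$ for a vector $X$ in $\mathbb R^n$ with Fisher information $J_X$. Apply it to $\Gamma^{-1/2}y_v$ given $U$, and then use concavity of the logarithm:
\begin{equation}\label{eq:gauss}
I(s;y_v\mid U)\ge\frac12\ln\det(\Id+Q/v)-O(\sqrt w\,n)\ge\frac{\tr Q}{2P'}\ln\Big(1+\frac{P'}v\Big)-O(\sqrt w\,n).
\end{equation}
Note that $\tr Q\ge\kappa(K-\nu)$. By the chain rule and monotonicity in the noise variance,
\[
I(s;y_{v_0})\ge\Ent(U)-\Ent(U\mid y_{v-w})+I(s;y_v\mid U).
\]
Substituting \eqref{eq:HU}, \eqref{eq:HUy} and \eqref{eq:gauss}, and taking $r$ large, proves \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{thm:mi}
For a product ensemble with $M$-PSK symbols and any fixed $v>0$,
\begin{equation}\label{eq:lower}
I(s;y_v)\ge K\min\Big\{\ln B,\ \frac\kappa{2P'}\ln\Big(1+\frac{P'}v\Big)\Big\}-O(n/M)-o(n).
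\end{equation}
If $M\to\infty$, then $I(s;y)/n\to\min\{R,C\}$ for both SSE and SFE.
\end{theorem}

\begin{proof}
For $M=\infty$, use Proposition~\ref{prop:key} with $v_0=v$ and let $v_1\downarrow v$. For finite $M$, add to each phase an independent variable uniform on $[-\pi/M,\pi/M]$. This makes the phases uniform on the circle. It changes $s$ by a vector $d$ with $\E\|d\|^2\le\pi^2K\kappa/M^2$. As in \cite{pw},
\[
h(y_v+d)\le-\E\ln p_v(y_v+d)\le h(y_v)+\E\ip{\rho_v}d+\frac{\E\|d\|^2}{2v}\le h(y_v)+O(n/M).
\]
This proves \eqref{eq:lower}.

For any joint law of the columns, their multiset has entropy at most $\ln\binom{L+K}K=K\ln B+O(K)$. Given this multiset, $s$ has mean energy $K\kappa$ in at most $2K$ real dimensions. Hence
\begin{equation}\label{eq:upper}
I(s;y_v)\le K\ln B+O(K)+K\ln\big(1+\kappa/(2v)\big)=K\ln B+o(n).
\end{equation}
The last assertion follows from \eqref{eq:upper}, the bound $I(s;y)\le nC$, and \eqref{eq:lower} with $P'\downarrow P$. For SFE, note that conditioning on the hidden partition can only lower $h(y)$.
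\end{proof}

\section{Performance Guarantees of the Optimal Decoder}\label{sec:dec}

\subsection{Fraction of Column Errors}

Theorem~\ref{thm:mi} leaves an uncertainty of $o(n)$ nats. This alone does not prevent two nearly disjoint supports from explaining the same output. To exclude that possibility, we add a few random columns to the output and apply the theorem to the larger system.

\begin{theorem}\label{thm:main}
Consider SSE or SFE under (A1) and (A2), at any SNR $P>0$.
\begin{itemize}
\item[(a)] If $R<C$ and $M\to\infty$ (or $M=\infty$), the $K$ columns of largest posterior probability include, in expectation, all but $o(K)$ of the selected columns. If also $M=o(\sqrt{\ln N})$, all but $o(K)$ of the symbols are recovered as well.
\item[(b)] If $R>C$ and $M=\infty$, any set of $K$ columns computed from $y$ includes, in expectation, only $o(K)$ of the selected columns.
\end{itemize}
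\end{theorem}

\begin{proof}
(a) Let $x$ consist of the columns, the symbols and, for SFE, the hidden partition. Let $\tilde x$ be a conditionally independent sample from the posterior of $x$ given $y$. It suffices to show that the expected number of columns used by $\tilde x$ but not by $x$ is $o(K)$.

\emph{Step 1: A short list.} Let $s'_1,s'_2,\dots$ be independent terms of the form \eqref{eq:cw}, with columns $\alpha'_l$ uniform on the whole dictionary. With fresh noise $z'$, put
\[
y^{(m)}=y+s'_1+\dots+s'_m+\sqrt\epsilon\,z',\qquad m_0=\lceil\epsilon K\rceil .
\]
Given the partition, the signal in $y^{(3m_0)}$ is a product ensemble with $P'=(1+7\epsilon)P$. Since $R<C$, we can fix $0<\epsilon\le1/4$ so small that the minimum in \eqref{eq:lower}, at $v=1+\epsilon$, equals $\ln B$. Then \eqref{eq:lower} and \eqref{eq:upper} give
\[
h(y^{(3m_0)})-h(y^{(2m_0)})\ge m_0\ln B-o(n).
\]
The increments $h(y^{(m)})-h(y^{(m-1)})=I(s'_1;y^{(m)})$ are nonincreasing in $m$. The phase of $s_1'$ accounts for at most $\ln(1+\kappa)$ of this information. Thus $I(\alpha'_1;y^{(m)})\ge\ln B-o(\ln N)$, uniformly for $m_0/2\le m\le2m_0$.

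Let $r_j=\Prb(\alpha'_1=j\mid y^{(m)})$ and $X=Kr_{\alpha'_1}$. The last bound says that $\E\ln X\ge-o(\ln N)$. Also, $mr_j$ is the posterior mean multiplicity of $j$ among the added columns. Lemma~\ref{lem:typ} therefore gives $\E X\le K\,\E\max_jr_j=O(1)$. Together these imply $\Prb(X<N^{-\delta})\to0$ for every fixed $\delta>0$.

Now let $m$ be Poisson with mean $\epsilon K$. Define $\mc L=\{j:Kr_j\ge N^{-\delta}\}$, or $\mc L=\emptyset$ if $m\notin[m_0/2,2m_0]$. This list depends only on $(m,y^{(m)})$ and has at most $KN^\delta$ elements. In expectation it misses $o(K)$ added columns.

\emph{Step 2: Swapping.} The sub-blocks receive independent Poisson numbers of added terms. Let $\Omega$ be the set of sub-blocks that receive exactly one, and denote that term by $s''_k$ and its column by $\alpha''_k$. We have $q_k:=\Prb(k\in\Omega\mid x)\ge\epsilon/4$.

Swapping $s_k$ with $s''_k$, independently with probability $1/2$ for each $k\in\Omega$, preserves the joint law and does not change $\mc L$. So the expected number of $k\in\Omega$ with $\alpha_k\notin\mc L$ is $o(K)$. The same holds for $\tilde x$ and its own sub-blocks, because $(\tilde x,y)$ and $(x,y)$ have the same law.

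Let $\mc F$ be the set of columns $j$ that are used by $\tilde x$, are not used by $x$, and satisfy $|a_j^*y|\ge\sqrt\kappa/2$. Since $\mc F$ is independent of the added terms,
\begin{equation}\label{eq:F}
(\epsilon/4)\,\E|\mc F|\le\E|\mc F\cap\mc L|+o(K).
\end{equation}
By \eqref{eq:ens},
\begin{equation}\label{eq:mf}
\E|a_{\alpha_k}^*(y-s_k)|^2=O(1).
\end{equation}
Hence, in expectation, all but $o(K)$ columns of $x$ satisfy $|a_j^*y|\ge\sqrt\kappa/2$, and the same is true of $\tilde x$. By \eqref{eq:F}, it remains to prove that $\E|\mc F\cap\mc L|=o(K)$.

\emph{Step 3: Rejecting false columns.} For each column $j$, define
\[
T_j=\sum_{k\in\Omega}\frac{a_j^*s_k\mathbf 1\{\alpha_k\ne j\}-a_j^*s''_k\mathbf 1\{\alpha''_k\ne j\}}{q_k}+a_j^*\Big(z-\frac{z'}{\sqrt\epsilon}\Big).
\]
First condition on $(x,\tilde x,z)$. For $j\in\mc F$, the mean of $T_j$ is $a_j^*y$. On $\mc G$ its variance is $O(1)$, by (A2) and $\kappa=O(\ln N)$. By Chebyshev's inequality, in expectation all but $o(K)$ members of $\mc F$ have $|T_j|\ge\sqrt\kappa/4$.

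Next condition instead on the partition, on $\Omega$, on the unordered pairs $\{s_k,s''_k\}$ for $k\in\Omega$, on all other terms, and on $z+\sqrt\epsilon z'$. This determines $\mc L$. The vector $z-z'/\sqrt\epsilon$ is independent of $z+\sqrt\epsilon z'$. So $T_j$ is now a sum with independent uniform signs, plus an independent centered Gaussian. On the event of Lemma~\ref{lem:typ} for the enlarged ensemble, its variance is $O(1)$ for every $j$. Hoeffding's inequality bounds the conditional probability of $|T_j|\ge\sqrt\kappa/4$ by $N^{-c}$, where $c>0$ does not depend on $\delta$.

Choose $\delta<\min\{c,1\}$. Then in expectation only $o(K)$ members of $\mc L$ have $|T_j|\ge\sqrt\kappa/4$. The two estimates give $\E|\mc F\cap\mc L|=o(K)$.

To recover the symbol of a selected column $j$, round the phase of $a_j^*y$. By \eqref{eq:mf}, this fails with probability $O(M^2/\kappa)=o(1)$.

(b) Apply Proposition~\ref{prop:key} with $v_1=1$, revealing the partition in the case of SFE. Put $C'=\frac P{2P'}\ln(1+P')$. Since $I(s;y_{v_0})\le\frac n2\ln(1+P/v_0)$,
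\[
\frac\nu K(R-C')\le\frac12\ln(1+P/v_0)-C'+\epsilon+o(1).
\]
The right side is arbitrarily small when $v_0\uparrow1$, $P'\downarrow P$ and $\epsilon\downarrow0$. The last assertion of the proposition completes the proof.
\end{proof}

\subsection{Block Error Rate with Offset QPSK}

We now consider SSE in which sub-block $k$ uses the constellation $\omega_k\{\pm1,\pm i\}$. The offsets $\omega_k$ have modulus one and are known to the receiver. To pass from $o(K)$ errors to none, we need a distance bound for typical messages. It resembles the weak restricted isometry property of \cite{cp11}.

\begin{lemma}\label{lem:dist}
Suppose that $\mu=O(N^{-1/2})$. For every $\epsilon>0$ there is $\zeta>0$ such that, uniformly in the offsets, the following holds for a set $\mc T$ of messages of probability $1-o(1)$. If two messages in $\mc T$ differ in $t\le\zeta K$ sub-blocks, their codewords satisfy $\|s-\tilde s\|^2\ge(2-\epsilon)\kappa t$.
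\end{lemma}

\begin{theorem}\label{thm:bler}
Suppose that $L=N^{2+o(1)}$ and $\mu=O(N^{-1/2})$, as for MUB and Gold dictionaries. Let
\[
R^*=\min\Big\{\frac12\ln(1+P),\ \frac P8\Big\}.
\]
Let the offsets be independent and uniform on the $M$-th roots of unity, where $4\mid M$ and $M\to\infty$, or uniform on the circle.
\begin{itemize}
\item[(a)] If $R<R^*$, the BLER of maximum likelihood decoding, averaged over the offsets, tends to zero. It therefore tends to zero for all but a vanishing fraction of offset vectors.
\item[(b)] If $R>R^*$, the BLER tends to one for every choice of offsets.
\end{itemize}
\end{theorem}

\begin{proof}
Here $\ln B\sim\ln K\sim\ln N$ and $\kappa\sim(P/R)\ln N$.

(a) After averaging over the offsets, the symbols are uniform on $M$-PSK. Theorem~\ref{thm:main} recovers all but $o(K)$ columns. Given the offsets, \eqref{eq:mf} then recovers all but $o(K)$ QPSK symbols. Let $\tilde x$ be a posterior sample of the message $x$, given $y$ and the offsets. By the triangle inequality, $x$ and $\tilde x$ differ in $o(K)$ sub-blocks in expectation. With probability $1-o(1)$, both lie in $\mc T$ and they differ in at most $\zeta K$ sub-blocks.

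For a fixed message $x'$ with codeword $s'$,
\[
\Prb(\tilde x=x'\mid x)\le\E\Big[\sqrt{p(y\mid x')/p(y\mid x)}\ \Big|\ x\Big]=e^{-\|s-s'\|^2/8}.
\]
At most $(4L)^t$ messages differ from $x$ in $t$ sub-blocks. By Lemma~\ref{lem:dist},
\[
\Prb(\tilde x\ne x)\le o(1)+\sum_{t\ge1}\big(4Le^{-(2-\epsilon)\kappa/8}\big)^t .
\]
Since $P/R>8$, this tends to zero for small $\epsilon$. Maximum likelihood decoding does at least as well as posterior sampling.

(b) All but a vanishing fraction of codewords have energy $(1+o(1))nP$, because $\operatorname{Var}\|s\|^2=O(\kappa^2K^2\mu^2)=O(N)$. For $R>C$, the strong converse for the Gaussian channel applies to these codewords.

Suppose that $R>P/8$, and fix a message. For each column $j\ne\alpha_k$ in sub-block $k$, put $X_{kj}=\ip z{e^{i\theta_k}(a_j-a_{\alpha_k})}$. If $X_{kj}>(1+\mu)\sqrt\kappa$, then replacing $\alpha_k$ by $j$ increases the likelihood. Each increment of this Gaussian process involves at most four columns. Its variance is thus at least $1-3\mu$ times what it would be for orthonormal columns. The Sudakov--Fernique inequality gives
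\[
\E\max_{k,j}X_{kj}\ge(1-o(1))\big(\sqrt{2\ln B}+\sqrt{2\ln K}\big)=(1-o(1))\sqrt{8\ln N}.
\]
The maximum has bounded variance, and $P/R<8$. So an error occurs with probability tending to one.
\end{proof}

The threshold $R^*$ equals $C$ for $P\ge9.35$, which is about $9.7$~dB. The condition $R<P/8$ is equivalent to $E_b/N_0>4\ln2$, or about $4.43$~dB.

No search for good offsets is needed. Take $M$ to be a power of two of order $\ln N$, and let the offsets be additional message bits. There are $o(N)$ such bits. They can be sent in a header of length $o(N)$, using any explicit reliable code of fixed positive rate. The resulting code is fully explicit, and its average BLER vanishes at every rate below $R^*$.

\section{Application to Multi-User Channels}\label{sec:mu}

As observed in \cite{sk}, distributing the sub-blocks among the users of a Gaussian multiple access channel leaves the output \eqref{eq:cw} unchanged. By Theorem~\ref{thm:main}, $K=\Theta(N/\ln N)$ users of equal power can therefore approach the sum capacity with explicit codebooks and a vanishing fraction of users in error. If their carrier phases are independent, uniform and unknown, we are in the case $M=\infty$ and no modulation is needed. With known offsets and $P\ge9.35$, Theorem~\ref{thm:bler} decodes all users simultaneously.

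In unsourced random access \cite{poly}, each user independently chooses a column of one common dictionary. Chirp dictionaries were proposed for this purpose in \cite{chirrup}. With the MUB dictionary, a collision has probability at most $K^2/L\to0$, and without collisions the model is SFE. Under uniform carrier phases, Theorem~\ref{thm:main} thus gives a sharp threshold at $K\ln(L/K)=nC$. Almost all messages are recovered below it, and almost none above it.

\section{Conclusions}\label{sec:con}

We proved that tightness and incoherence of the dictionary suffice for equal power SPARC to achieve capacity, once the phases are rich enough. For MUB and Gold dictionaries we also found the exact block error threshold. The results are asymptotic and concern optimal decoding, for which we give no efficient algorithm. For a fixed constellation without offsets, we obtain only the bound \eqref{eq:lower}, with its loss of $O(1/M)$ per channel use. We leave open whether that loss can be removed, and whether the particular equally spaced offsets of \cite{sk} attain $R^*$.

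\appendix

\subsection{Proof of Lemma~\ref{lem:typ}}

We use the matrix Chernoff bound \cite{tropp12}. If $X_k$ are independent positive semidefinite $d\times d$ matrices with $\|X_k\|\le r$ and $\|\sum\E X_k\|\le m$, then
\[
\Prb\Big(\big\|\textstyle\sum X_k\big\|\ge t\Big)\le d\,(em/t)^{t/r}.
\]
Note that $3\|A\|^2/B=O(1/\ln N)$. Apply the bound to $\mathbf 1\{\alpha_k=j\}$, to $|a_j^*a_{\alpha_k}|^2\mathbf 1\{\alpha_k\ne j\}$, and to $a_{\alpha_k}a_{\alpha_k}^*$. With probability $1-O(N^{-20})$, all multiplicities are $O(1)$, the second condition of $\mc G$ holds, and $\|A_\alpha\|^2=O(\ln N)$.

It remains to bound the matrix $W$ with entries $W_{kl}=a_{\alpha_k}^*a_{\alpha_l}\mathbf 1\{\alpha_k\ne\alpha_l\}$, since $\|A_\alpha^*A_\alpha-W\|$ is the largest multiplicity. Fix $\Omega\subset\{1,\dots,K\}$, and condition on $(\alpha_k)_{k\in\Omega}$ satisfying the three bounds above. The vectors $c_j=(a_{\alpha_k}^*a_j\mathbf 1\{\alpha_k\ne j\})_{k\in\Omega}$ satisfy
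\[
\|c_j\|^2=O(1/\ln N),\qquad\Big\|\sum_jc_jc_j^*\Big\|=O(\|A\|^2\ln N)=O(B).
\]
Apply the Chernoff bound to $\sum_{l\notin\Omega}c_{\alpha_l}c_{\alpha_l}^*$, with $m=O(1)$ and $r=O(1/\ln N)$. The block $W_{\Omega,\Omega^c}$ then has norm $O(1)$ with probability $1-O(N^{-20})$. Its norm is always at most $K$. Averaging over uniform $\Omega$ gives $\|W\|\le4\,\E_\Omega\|W_{\Omega,\Omega^c}\|$, and Markov's inequality finishes the proof.

\subsection{Proof of Lemma~\ref{lem:score}}

Let $\Phi=-\ln p_v$ and $\lambda=1-w/v\ge1/2$, and define
\[
\Psi_0(y)=\max_x\Big\{\Phi(x)-\frac{\|x-y\|^2}{2w}\Big\}.
\]
Since $\nabla^2\Phi\preceq\Id/v$, the maximizer $x(y)$ is unique and is $\lambda^{-1}$-Lipschitz in $y$. So $g=\nabla\Psi_0=(x(y)-y)/w$ is $(3/w)$-Lipschitz. The same Hessian bound gives
\begin{equation}\label{eq:semi}
\Psi_0-\Phi\le w\ip{\nabla\Phi}g-\frac{w\lambda}2\|g\|^2=\frac w{2\lambda}\big(\|\nabla\Phi\|^2-\|\lambda g-\nabla\Phi\|^2\big).
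\end{equation}

The densities $p_t$ solve the continuity equation with velocity $-\frac12\nabla\ln p_t$. The quadratic Wasserstein distance is at most the time integral of the $L^2$ norm of the velocity \cite{bb}. We can therefore couple $y_v$ with a vector $y'$ of density $p_{v+2w}$ so that $\E\|y_v-y'\|^2\le w^2J(v)$. Since $\E\Phi(y')\ge h(y')\ge h(y_v)+wJ(v+2w)$,
\[
\E(\Psi_0-\Phi)(y_v)\ge wJ(v+2w)-\frac w2J(v).
\]
Combining this with \eqref{eq:semi} gives
\[
\E\|\lambda g(y_v)-\rho_v\|^2\le wn/v^2+2\big(J(v)-J(v+2w)\big).
\]

Set $\Psi(y)=\lambda\,\E\Psi_0(y+w^2z)$. It inherits rotation invariance from $p_v$. We have $\|\nabla\Psi-\lambda g\|\le3w\sqrt n$ and $\|H\|\le3/w$. Finally, $H(y)=\lambda w^{-2}\E[g(y+w^2z)z^T]$, so Bessel's inequality gives $\|H(y)-H(y')\|_F\le3w^{-3}\|y-y'\|$.

\subsection{Proof of Lemma~\ref{lem:heat}}

The vector $\sqrt t\,\nabla\ln f_t(x)$ is the mean of a law whose density with respect to the standard Gaussian is at most $1/f_t(x)$. Such a mean has norm at most $\sqrt{2\ln(1/f_t(x))}$. This proves the Lipschitz bound.

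It follows that $\psi(z)=\big(-\ln f_w(x+\sqrt{v-w}\,z)\big)^{1/2}$ is $\sqrt{v/(2w)}$-Lipschitz. Let $m=\E\psi$. By Gaussian concentration,
\[
f_v(x)=\E e^{-\psi^2}\le e^{-m^2/4}+\Prb(\psi\le m/2)\le2e^{-m^2w/(4v)} .
\]
The claim now follows from $\E\psi^2\le m^2+v/(2w)$.

\subsection{Proof of Lemma~\ref{lem:dist}}

Call $d\in\mathbb C^L$ a \emph{$t$-difference} if it is the difference of the unit amplitude coefficient vectors of two messages in $\mc G$ that differ in $t$ sub-blocks. It has at most $2t$ nonzero entries, and each position allows at most $12$ nonzero values. Also $2t\le\|d\|^2\le4t$ and $\|Ad\|^2\le4c_0t$. Put $f=(A^*A-\Id)d$. Then $\|f\|^2=O(tL/N)$, and $\sum_k|f_{\alpha_k}|^2=O(t)$ for every support in $\mc G$.

Fix $\eta>0$. Let $\mc T$ consist of the messages in $\mc G$ with the following property: for every $t\le\zeta K$ and every $t$-difference, at most $\eta^2t$ of the numbers $|f_{\alpha_k}|$ exceed $\eta$. For such a message, the sum of $|f_{\alpha_k}|$ over any $t$ sub-blocks is $O(\eta t)$, by the Cauchy--Schwarz inequality. The difference of two messages in $\mc T$ therefore satisfies
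\[
\|Ad\|^2=\|d\|^2+d^*f\ge(2-O(\eta))t .
\]
It remains to show that $\mc T$ has probability $1-o(1)$ when $\zeta$ is small. Constants below may depend on $\eta$, but not on $\zeta$.

Since $|f_j|\le4t\mu$, we need only consider $t\ge c\sqrt N$. Keep each entry of $d$ independently with probability $p=\sqrt{t/K}/\ln N$, and divide it by $p$. Let $\hat f$ be the image of this vector under $A^*A-\Id$. Each $\hat f_j-f_j$ is a sum of independent centered terms bounded by $2\mu/p$, with total variance at most $4t\mu^2/p$. Both quantities are $O(\sqrt{t/K})$. Bernstein's inequality gives
\[
\Prb(|\hat f_j-f_j|\ge\eta/3)\le\xi:=4e^{-c'\sqrt{K/t}} .
\]
We can make $\xi K/t$ arbitrarily small by choosing $\zeta$ small.

Suppose that a support $\alpha$ violates the defining property of $\mc T$ for $d$. By Markov's inequality, some outcome of the sampling keeps at most $8pt$ entries, and has $|\hat f_j-f_j|\ge\eta/3$ for at most $4\xi L$ columns and for at most $4\xi K$ of the $\alpha_k$. The set $\mc X=\{j:|\hat f_j|\ge2\eta/3\}$ then contains at least $\eta^2t/2$ of the $\alpha_k$, and
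\[
|\mc X|\le4\xi L+O(tL/N).
\]
For a fixed set of this size, the number of $\alpha_k$ in it is a sum of independent indicators. Its mean is at most $8\xi K+O(t/\ln N)\le\eta^2t/(2e^2)$. So it reaches $\eta^2t/2$ with probability at most $e^{-\eta^2t/2}$.

For each $t$, there are at most $(12L+1)^{8pt}=e^{O(\sqrt\zeta\,t)}$ possible sets $\mc X$. For small $\zeta$, a union bound over these sets and over $t\ge c\sqrt N$ gives total probability $o(1)$.

\end{document}
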